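# A SHORT PROOF OF A CORRECTED ERROR CONTRACTION THEOREM FOR STOCHASTIC SMOOTHING PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pinilla, Bacca, Tourneret and Arguello state that the mean squared error of their Stochastic Smoothing Phase Retrieval (SSPR) algorithm decays geometrically, given $m\ge c_0n$ complex Gaussian measurements and a step $\alpha\le\alpha_0/n$. The statement is false as printed. This paper gives a short proof of a corrected version that keeps its radius $1/10$, its prefactor $1/10$ and its expectation over all index sequences. The initial point must lie within that radius, and the smoothing parameter must start below a small multiple of the signal norm and follow the algorithm's update rule. The rate depends on $\alpha$, and the failure probability gains a term $me^{-n}$. Counterexamples show that corrections of these kinds are needed. The central estimate reduces to one Gaussian mean, which is at most $26/27$.

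**Index Terms**— Phase retrieval, Smoothing function, Stochastic gradient, Drift inequality.

## 1. INTRODUCTION

Phase retrieval asks for a signal $\mathbf x$ given the moduli of linear measurements of it. SSPR [1] takes stochastic gradient steps on a smoothed amplitude loss and lowers the smoothing parameter whenever the full gradient is small. Its main guarantee is the local error contraction [1, Theorem 3.2]. The proof is deferred to an external file, which was not available for this work.

The closest results concern the unsmoothed randomized Kaczmarz method. In the real case, Tan and Vershynin [2] stress that a local one-step bound cannot simply be iterated, since the iterates may leave the basin. They, and Jeong and Güntürk [3], use a stopping time. In the complex case, Zhang and Yu [4] estimate second derivatives and need $m\gtrsim n\log n$. Huang and Wang [5] reach $m\gtrsim n$ and radius $0.01$ through an algebraic expansion, a split of the indices and three concentration lemmas. For alternating projections, Waldspurger [6] combines a two-case phase inequality with two dedicated probabilistic lemmas, and obtains an unspecified radius. Gao et al. [7] reach radius $1/10$ for a differently smoothed loss.

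This paper bounds the phase error, at all scales up to radius $0.11$, by one fixed function of two independent scalars. Its mean takes one line to estimate, and one generic net lemma transfers that mean to the data. This yields a stopped contraction theorem of the kind proved in [2, 5], with smoothing included. A further drift argument, which has no counterpart in those papers, removes the stopping time. The assumptions are those listed in the abstract, and Theorem 3.4 gives the precise statement.

Several ideas are borrowed. The phase inequality refines [6, Lemma 3.2]. Bounding a small measurement by its perturbation comes from [2], as does the stopping time. The one-step expansion appears in [4, 5], and monotonicity in the radius is used in [4]. The Moreau envelope and the exponential transform of a drift function [8] are classical.

## 2. PROBLEM STATEMENT

Fix $\mathbf x\in\mathbb C^n\setminus\{0\}$, let $\mathbf a_1,\dots,\mathbf a_m\sim\mathcal{CN}(0,\mathbf I_n)$ be independent, and put $q_k=|\mathbf a_k^H\mathbf x|$. Write $\operatorname{av}[\cdot]$ for the average over $k=1,\dots,m$. The error and the smoothed loss are

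$$d(\mathbf z)=\min_\theta\|e^{-j\theta}\mathbf z-\mathbf x\|,\qquad f(\mathbf z,\mu)=\operatorname{av}[(\phi_k-q_k)^2],$$

where $w_k=\mathbf a_k^H\mathbf z$ and $\phi_k=\sqrt{|w_k|^2+\mu^2}$. The Wirtinger derivative, normalized as in [1], is

$$\partial f(\mathbf z,\mu)=2\operatorname{av}[r_k\mathbf a_k],\qquad r_k=(1-q_k/\phi_k)w_k .$$

The claim of [1] is that, for $m\ge c_0n$ and $\alpha\le\alpha_0/n$, with probability at least $1-2e^{-\epsilon^2m/2}$, the SSPR iterates satisfy

$$\mathbb E[d^2(\mathbf z_t)]\le\tfrac1{10}(1-\upsilon)^t\|\mathbf x\|^2\quad\text{for all }t. \tag{1}$$

The expectation is over the sampled indices. In [1], $\upsilon$ is a numerical constant and the smoothing parameter may be any fixed positive number. Section 4 shows that neither is possible.

## 3. STOCHASTIC SMOOTHING PHASE RETRIEVAL ALGORITHM

**Algorithm 1** (SSPR iteration [1]). Given $\mathbf z_0$, $\mu_0>0$ and $\alpha>0$, repeat for $t=0,1,\dots$

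1. Draw $k_t$ uniformly from $\{1,\dots,m\}$, independently of the past.
2. Set $\mathbf z_{t+1}=\mathbf z_t-\alpha r_{k_t}\mathbf a_{k_t}$, with $r_{k_t}$ evaluated at $(\mathbf z_t,\mu_t)$.
3. If $\|\partial f(\mathbf z_{t+1},\mu_t)\|\ge0.01\mu_t$, set $\mu_{t+1}=\mu_t$. Otherwise set $\mu_{t+1}=0.9\mu_t$.

By homogeneity, we take $\|\mathbf x\|=1$ in all lemmas, proofs and examples. The algorithm ignores the phase of each $\mathbf a_k$, so we rotate these vectors to have $\mathbf a_k^H\mathbf x=q_k$. It also commutes with phase rotations of $\mathbf z$. To study one step, we may therefore write

$$\mathbf z=b\mathbf x+s\mathbf u,\qquad b,s\ge0,\quad \mathbf u\perp\mathbf x,\quad\|\mathbf u\|=1 .$$

Then $d:=d(\mathbf z)=\|\mathbf z-\mathbf x\|$ and $w_k=bq_k+sg_k$, where $g_k=\mathbf a_k^H\mathbf u$.

For fixed $\mathbf u$, the pairs $(q_k,g_k)$ are independent copies of $(q,g)$, where $q$ has density $2qe^{-q^2}$ and $g\sim\mathcal{CN}(0,1)$ is independent of $q$. (If $n=1$, then $s=0$, and we let the $g_k$ be auxiliary variables with this law.)

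Put

$$v_k=w_k-q_k,\qquad e_k=v_k-r_k=q_k(w_k/\phi_k-1),\qquad X_k=|e_k|^2-|v_k|^2 .$$

Let $\mathbf z^{(k)}=\mathbf z-\alpha r_k\mathbf a_k$. If $\alpha\|\mathbf a_k\|^2\le1$, expanding $\|\mathbf z^{(k)}-\mathbf x\|^2$ gives

$$d^2(\mathbf z^{(k)})\le d^2-2\alpha\operatorname{Re}(\bar r_kv_k)+\alpha|r_k|^2=d^2+\alpha X_k. \tag{2}$$

### 3.1. Initialization

The result is local. It assumes the starting accuracy that [1, Eq. (10)] quotes from earlier work:

$$d(\mathbf z_0)\le\|\mathbf x\|/10. \tag{3}$$

The point $\mathbf z_0$ may depend on the data. For example, let $\lambda^2=\operatorname{av}[q_k^2]$ and take the leading eigenvector of $\operatorname{av}[(\frac12-e^{-q_k^2/\lambda^2})\mathbf a_k\mathbf a_k^H]$, scaled to norm $\lambda$. It satisfies (3) with probability at least $1-4e^{-c'n}$ when $m\ge C'n$, for universal $c',C'>0$ [7, Lemma II.1].

The initializer printed in [1] does not guarantee (3) at a fixed ratio $m/n$; see Section 4.4.

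### 3.2. Convergence Conditions

We use the standard singular value bound for Gaussian matrices [6, Proposition 3.5]. For universal $c',C'>0$ and $m\ge C'n$, with probability at least $1-2e^{-c'm}$,

$$0.999\|\mathbf h\|^2\le\operatorname{av}[|\mathbf a_k^H\mathbf h|^2]\le1.001\|\mathbf h\|^2\quad\text{for all }\mathbf h\in\mathbb C^n. \tag{4}$$

**Lemma 3.1.** *Let $G:(0,\infty)\times\mathbb C\to\mathbb R$ be upper semicontinuous with $|G(q,g)|\le C(1+|g|^2)$, and let $\Gamma>\mathbb EG(q,g)$. There are $C_1,c_1>0$, depending only on $G$ and $\Gamma$, such that for $m\ge C_1n$, with probability at least $1-3e^{-c_1m}$, every unit $\mathbf u\perp\mathbf x$ satisfies $\operatorname{av}[G(q_k,g_k)]\le\Gamma$.*

*Proof.* See Appendix A. □

Let $\delta,\beta\in(0,1/4]$ be small universal constants, fixed by the proofs below. Put $p=\max(-\operatorname{Re}g,0)$ and

$$G_1=(\operatorname{Im}g)^2\Big(1+\min\Big\{3,\frac{2p}{3q}\Big\}\Big)+16p^2\,\mathbf 1\{q\le2p/9\},$$

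$$G_2=(1+|g|^2)\min\{1,\delta/q\}.$$

The variables $q$, $p$ and $\operatorname{Im}g$ are independent. They satisfy $\mathbb Eq^{-1}=\sqrt\pi$, $\mathbb P(q\le y)\le y^2$, $\mathbb Ep=1/(2\sqrt\pi)$ and $\mathbb Ep^4=3/8$. Hence

$$\mathbb EG_1\le\frac12\Big(1+\frac13\Big)+16\cdot\frac4{81}\cdot\frac38=\frac{26}{27}<0.963,\qquad \mathbb EG_2\le2\sqrt\pi\,\delta<4\delta .$$

Apply Lemma 3.1 to $G_1$, to $G_2$, and to the negatives of the indicators of two open sets. For a universal $\kappa>0$ and every unit $\mathbf u\perp\mathbf x$, it gives

$$\operatorname{av}[G_1(q_k,g_k)]\le0.963,\qquad\operatorname{av}[G_2(q_k,g_k)]\le4\delta, \tag{5}$$

$$\operatorname{av}[\mathbf 1\{|q_k-1|<\delta,\ |g_k-\nu|<\delta\}]\ge\kappa\qquad(\nu=1,2). \tag{6}$$

Finally, take $\alpha_0\le\beta/4$ and $\alpha\le\alpha_0/n$. Since $\mathbb Ee^{\|\mathbf a_k\|^2/2}=2^n$, Markov's inequality shows that

$$\alpha\max_k\|\mathbf a_k\|^2\le\beta \tag{7}$$

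fails with probability at most $m2^ne^{-2n}\le me^{-n}$.

Thus, for universal $c_0,\epsilon$ and $m\ge c_0n$, conditions (4)–(7) hold with probability at least $1-2e^{-\epsilon^2m/2}-me^{-n}$. Constant prefactors are absorbed into $\epsilon$, because $\min\{1,y\}\le y^\theta$ for $0<\theta\le1$.

The next lemma is the central estimate.

**Lemma 3.2.** *Assume (4), (5) and $0<\mu\le\delta$. For every $\mathbf z$,*

$$\operatorname{av}[X_k]\le-d^2/50+10^{-8}\mu^2+5\cdot\mathbf 1\{d>0.11\}. \tag{8}$$

*If $d\le0.11$, then also*

$$\|\partial f(\mathbf z,\mu)\|\le4d+10^{-3}\mu. \tag{9}$$

*Proof.* By (4), $\operatorname{av}[|v_k|^2]\ge0.999d^2$. If $d>0.11$, then (8) follows from $|e_k|\le2q_k$ and (4).

Let $d\le0.11$, so that $b\ge0.89$, and put $\sigma=s/b$. The distance from $\mathbf x$ to the line through $0$ and $\mathbf z$ is $\sigma/\sqrt{1+\sigma^2}\le d$. Hence $\sigma^2\le1.013d^2$ and $\sigma\le1/9$. Dropping the index $k$, we claim that

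$$|e|\le\sigma\sqrt{G_1(q,g)}+3\mu\min\{1,\delta/q\}. \tag{10}$$

If $q\le2\sigma p$, then $|e|\le2q\le4\sigma p$ and $q\le2p/9$, so (10) holds.

Otherwise $\xi:=\sigma p/q<1/2$ and $\operatorname{Re}w\ge bq(1-\xi)\ge0.445q$. By convexity, $(1-\xi)^{-2}\le1+6\xi$. Therefore

$$q\Big|\frac w{|w|}-1\Big|\le q\frac{|\operatorname{Im}w|}{\operatorname{Re}w}\le\sigma|\operatorname{Im}g|\sqrt{1+6\xi}\le\sigma\sqrt{G_1},$$

$$q\Big|\frac w\phi-\frac w{|w|}\Big|\le q\min\Big\{\frac\mu{|w|},\frac{\mu^2}{2|w|^2}\Big\}\le3\mu\min\{1,\delta/q\}.$$

Adding these proves (10).

Minkowski's inequality and (5) now give

$$\operatorname{av}[|e_k|^2]^{1/2}\le0.988d+6\sqrt\delta\,\mu .$$

For small $\delta$, the square of the right side is at most $0.979d^2+10^{-8}\mu^2$, which proves (8). By (4),

$$\|\partial f\|\le2.002\operatorname{av}[|v_k-e_k|^2]^{1/2}\le4d+13\sqrt\delta\,\mu,$$

which proves (9). □

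The following lemma is needed only to remove the stopping time. It says that the origin repels the iterates, and that elsewhere outside the basin a fixed fraction of the steps make progress.

**Lemma 3.3.** *Assume (4)–(7), $0<\mu\le\delta$ and $\mathbf z\ne0$. Put $\omega=\delta\sqrt\alpha$ and $\zeta=\alpha^{3/2}/7500$.*

*(i) For every $k$, $\|\mathbf z^{(k)}\|^2\ge\|\mathbf z\|^2/2$. If $\|\mathbf z\|\le\omega$, then $\operatorname{av}[\|\mathbf z^{(k)}\|^{-2}]\le(1-\alpha)\|\mathbf z\|^{-2}$.*

*(ii) If $\|\mathbf z\|>\omega$ and $d>0.11$, then at least $\kappa m$ indices satisfy both $\|\mathbf z^{(k)}\|>\omega$ and $d^2(\mathbf z^{(k)})\le d^2-\zeta$.*

*Proof.* See Appendix B. □

**Theorem 3.4** (Local error contraction). *There are universal constants $\alpha_0,c_0,c,\delta,\epsilon>0$ with the following property. Let $m\ge c_0n$ and $\alpha\in(0,\alpha_0/n]$. With probability at least*

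$$1-2e^{-\epsilon^2m/2}-me^{-n}$$

*over the measurements, both statements below hold for Algorithm 1, for every $\mathbf z_0$ satisfying (3), every $\mu_0\in(0,\delta\|\mathbf x\|]$ and every $t\ge0$.*

*(a) Let $\tau=\inf\{t:d(\mathbf z_t)>0.11\|\mathbf x\|\}$. Then $\mathbb P(\tau=\infty)\ge0.99$ and*

$$\mathbb E[d^2(\mathbf z_t)\mathbf 1\{\tau>t\}]\le\tfrac1{10}(1-c\alpha)^t\|\mathbf x\|^2 .$$

*(b) For some $\upsilon\in(0,1)$ depending only on $\alpha$,*

$$\mathbb E[d^2(\mathbf z_t)]\le\tfrac1{10}(1-\upsilon)^t\|\mathbf x\|^2 .$$

If $m/n$ is bounded, the term $me^{-n}$ can be absorbed by letting $\epsilon$ depend on the bound. The probability then has the form stated in [1].

*Proof.* Fix data satisfying (4)–(7). Write $\mathbb E_t$ for expectation given $k_0,\dots,k_{t-1}$, and set

$$d_t=d(\mathbf z_t),\qquad \mu_{-1}=\mu_0/0.9,\qquad V_t=d_t^2+\mu_{t-1}^2 .$$

For small $\delta$ we have $V_0\le0.0101$.

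*(a)* At each time, either $\mu_t=0.9\mu_{t-1}$ or $\mu_t=\mu_{t-1}\le1000d_t$. This follows from (9) and step 3 when $d_t\le0.11$, and is trivial otherwise. Consider the quantity

$$(1-\alpha/50)d_t^2+(1+10^{-8}\alpha)\mu_t^2 .$$

In the first case it is at most $(1-\alpha/50)V_t$, and in the second it is at most $V_t-\alpha d_t^2/100$. In both it is at most $(1-c\alpha)V_t$, with $c=10^{-9}$. Hence (2) and (8) give

$$V_{t+1}\le(1-c\alpha)V_t+5\alpha\mathbf 1\{d_t>0.11\}+\Delta_t, \tag{11}$$

where $\Delta_t=\alpha(X_{k_t}-\mathbb E_tX_{k_t})$ is a martingale difference. By induction,

$$\mathbb E[V_t\mathbf 1\{\tau>t\}]\le(1-c\alpha)^tV_0, \tag{12}$$

which gives the inequality in (a).

To bound the exit probability, note that $|r_k|\le|\phi_k-q_k|\le|v_k|+\mu_t$, so $|X_k|\le5(|v_k|^2+\mu_t^2)$. By (7) and (4), $\alpha|X_k|\le5\beta V_t$ and $\operatorname{av}[|X_k|]\le6V_t$. Since $V_t\le1$ before time $\tau$, we get $\mathbb E_t\Delta_t^2\le30\alpha\beta V_t$ there.

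By (12), the martingale $\sum_{t<\min(\tau,T)}\Delta_t$ has variance at most $30\beta/c$. By (11), it exceeds $0.11^2-0.0101=0.002$ on $\{\tau\le T\}$. Apply Chebyshev's inequality and let $T\to\infty$. For a small universal $\beta$,

$$\mathbb P(\tau<\infty)\le c/100. \tag{13}$$

*(b)* From (11) and (13), $\mathbb EV_{t+1}\le(1-c\alpha)\mathbb EV_t+c\alpha/20$. Thus

$$\mathbb EV_t\le1/20\quad\text{for all }t. \tag{14}$$

By Lemma 3.3(i), no iterate is zero. Define

$$N_t=\|\mathbf z_t\|^{-2}\mathbf 1\{\|\mathbf z_t\|\le\omega\},\qquad W_t=V_t+N_t,$$

$$K=\{\mathbf z:\|\mathbf z\|>\omega,\ 0.11^2<d^2(\mathbf z)<10/c\}.$$

If $\mathbf z_t\notin K$, then

$$\mathbb E_tW_{t+1}\le(1-c\alpha/2)W_t. \tag{15}$$

When $\|\mathbf z_t\|\le\omega$, this follows from (11), Lemma 3.3(i) and $5\alpha\le\alpha N_t/2$. Otherwise $\|\mathbf z_t\|\ge0.89$, so $N_t=N_{t+1}=0$, and the indicator term in (11) is at most $c\alpha V_t/2$.

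If $\mathbf z_t\in K$, then $W_t$ and $\mathbb E_tW_{t+1}$ are both at most $M=10/c+6+2/\omega^2$. Also, by Lemma 3.3(ii), $W_{t+1}\le W_t-\zeta$ with conditional probability at least $\kappa$.

Choose $\Lambda>0$ with $\kappa e^{\Lambda\zeta}=2$, and put

$$B=Me^{\Lambda M},\qquad U_t=W_t+B(1-e^{-\Lambda W_t}).$$

Outside $K$, Jensen's inequality and (15) give $\mathbb E_tU_{t+1}\le U_t-c\alpha W_t/2$. Inside $K$, we have $\mathbb E_te^{-\Lambda W_{t+1}}\ge2e^{-\Lambda W_t}$, so

$$\mathbb E_tU_{t+1}\le M+B(1-2e^{-\Lambda W_t})\le U_t-W_t .$$

Since $W_t\le U_t\le DW_t$ with $D=1+B\Lambda$, and $W_0\le1$, it follows that

$$\mathbb EV_t\le\mathbb EU_t\le D\Big(1-\frac{c\alpha}{2D}\Big)^t. \tag{16}$$

Choose $\theta\in(0,1)$ with $(20D)^\theta=2$. Multiplying (14) to the power $1-\theta$ by (16) to the power $\theta$ proves (b), with $1-\upsilon=(1-c\alpha/(2D))^\theta$. □

The companion statement [1, Theorem 3.3] follows under the same assumptions.

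**Theorem 3.5.** *In the setting and on the event of Theorem 3.4, almost surely $d(\mathbf z_t)\to0$, $\mu_t\to0$ and $\|\partial f(\mathbf z_t,\mu_{t-1})\|\to0$.*

*Proof.* By (16), $\sum_t\mathbb EV_t<\infty$, so $V_t\to0$ almost surely. Now apply (9). □

## 4. COUNTEREXAMPLES TO THE PRINTED STATEMENT

This section accounts for the differences between Theorem 3.4 and [1, Theorem 3.2]. It is not used in the proofs above.

### 4.1. Test 1: Smoothing Parameter

Take data satisfying (4) and (7), and freeze $\mu>0$. Every step from $\mathbf x$ strictly decreases the norm, because $0<1-q_k/\phi_k<1$ there. So the function $d^2(\mathbf z)+\operatorname{av}[d^2(\mathbf z^{(k)})]$ never vanishes. It is continuous and tends to infinity with $\|\mathbf z\|$, so it has a positive minimum. This minimum bounds $\mathbb Ed_t^2+\mathbb Ed_{t+1}^2$ from below for all $t$, contradicting (1).

Even with step 3, $\mu_0$ cannot be arbitrary. As $\mu_0\to\infty$, the first $t$ iterates converge to those of $\mathbf z\mapsto\mathbf z-\alpha\mathbf a_k\mathbf a_k^H\mathbf z$. These satisfy $\mathbb E\|\mathbf z_t\|^2\le(1-0.999\alpha)^t\|\mathbf z_0\|^2$. Taking first $t$ and then $\mu_0$ large makes $\mathbb Ed_t^2$ close to $1$.

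### 4.2. Test 2: Speed of Convergence

For fixed $t$, we have $\mathbf z_t\to\mathbf z_0$ as $\alpha\to0$. If $\upsilon$ did not depend on $\alpha$, then (1) would force $d(\mathbf z_0)=0$.

### 4.3. Test 3: Failure Probability

Fix $n\ge2$, $\alpha$ and $\mathbf z_0=\mathbf x+\mathbf u/10$, and let $m$ be large. The event $\{q_1\le1,\ \alpha|g_1|^2\ge6\sqrt m\}$ has probability at least $\frac12e^{-6\sqrt m/\alpha}$. For any fixed $\epsilon$, this eventually exceeds $2e^{-\epsilon^2m/2}$.

On this event, $|w_1|\ge2$ at $\mathbf z_0$. With $L=\alpha\|\mathbf a_1\|^2$, a step with index $1$ replaces any $|w_1|\ge2$ by at least $(L-1)|w_1|-L\ge2\sqrt m\,|w_1|$. The first $t$ indices all equal $1$ with probability $m^{-t}$. Hence $\mathbb E|\mathbf a_1^H\mathbf z_t|^2\ge4^t$, and (1) fails. So the printed probability cannot hold for all $m\ge c_0n$ with a universal $\epsilon$.

### 4.4. Test 4: Initialization

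The initializer of [1] rescales the leading unit eigenvector $\tilde{\mathbf z}$ of

$$\mathbf Y=\sum_{k\in I_0}\sqrt{q_k}\,\mathbf a_k\mathbf a_k^H/\|\mathbf a_k\|^2 .$$

The set $I_0$ is not defined there. The usual choice is a fixed fraction of the indices with the largest $q_k$ or $q_k/\|\mathbf a_k\|$. Since $\mathbf Y$ is positive semidefinite,

$$|\mathbf x^H\tilde{\mathbf z}|^2\le\frac{\mathbf x^H\mathbf Y\mathbf x}{\lambda_{\max}(\mathbf Y)}\le\frac{\sum_kq_k^{5/2}/\|\mathbf a_k\|^2}{\max_{k\in I_0}\sqrt{q_k}}.$$

Let $n\to\infty$ with $m/n$ fixed. In probability, $\|\mathbf a_k\|^2/n\to1$ uniformly in $k$, the last numerator stays bounded, and its denominator diverges. Thus (3) fails with probability tending to one. Chen and Candès [9] observed the same effect for the untruncated spectral method.

## 5. CONCLUSION

For a start satisfying (3) and a small initial smoothing parameter, local contraction of SSPR follows from the pointwise bound (10) and the drift inequality (11). A concave transform of the drift function then gives (1) over all index sequences, with the probability stated in Theorem 3.4.

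Three quantitative limits remain. The term $me^{-n}$ is larger than Section 4.3 forces, and it makes the theorem empty for $m\ge e^n$. The rate in part (b) is far smaller than the rate $c\alpha$ in part (a), and it is not shown to be optimal. Finally, $\delta$ and the constant $\alpha_0$, which [1] leaves unspecified, are very small here, so the experimental step $1.6/n$ is not covered.

## A. PROOF OF LEMMA 3.1

*Proof.* Put $\eta=(\Gamma-\mathbb EG)/3$. For $L\ge3C$, define

$$G^L(q,g)=\sup_{g'\in\mathbb C}\{G(q,g')-L|g'-g|^2\}.$$

Then $G\le G^L\le C(1+2|g|^2)$. Since $G$ is upper semicontinuous, so is $G^L$, and $G^L\downarrow G$ as $L\to\infty$. By dominated convergence, we can fix $L$ with $\mathbb EG^L\le\mathbb EG+\eta$.

The unit sphere of $\mathbf x^\perp$ has a net of mesh $h=\sqrt{\eta/(2L)}$ with at most $(1+2/h)^{2n}$ points [10, Corollary 4.2.13]. At each net point $\mathbf u'$, the variables $G^L(q_k,\mathbf a_k^H\mathbf u')$ are i.i.d. and subexponential. By Bernstein's inequality [10, Section 2.8], their average exceeds $\mathbb EG+2\eta$ with probability at most $e^{-c_2m}$, where $c_2>0$ depends only on $G$ and $\Gamma$.

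For $m\ge C_1n$, take a union bound over the net and intersect with (4). For any unit $\mathbf u\perp\mathbf x$ and its nearest net point $\mathbf u'$,

$$\operatorname{av}[G(q_k,\mathbf a_k^H\mathbf u)]\le\operatorname{av}[G^L(q_k,\mathbf a_k^H\mathbf u')]+L\operatorname{av}[|\mathbf a_k^H(\mathbf u-\mathbf u')|^2]\le\mathbb EG+3\eta=\Gamma .\qquad\square$$

## B. PROOF OF LEMMA 3.3

*Proof.* (i) Put $\lambda_k=2\alpha|w_k|^2/\|\mathbf z\|^2$, which is at most $1/2$ by (7). Expanding the square gives

$$\|\mathbf z^{(k)}\|^2/\|\mathbf z\|^2\ge1+(q_k/\phi_k-1)\lambda_k\ge1/2. \tag{17}$$

If $\|\mathbf z\|\le\omega$, then $|w_k|\le\delta$ and $\phi_k\le2\delta$. When $q_k\ge4\delta$, the ratio $\|\mathbf z\|^2/\|\mathbf z^{(k)}\|^2$ is at most $(1+\lambda_k)^{-1}\le1-\frac23\lambda_k$. When $q_k<4\delta$, it is at most $1+2\lambda_k$, and Cauchy–Schwarz gives $\lambda_k\le2\alpha(q_k^2+|g_k|^2)\le8\alpha G_2(q_k,g_k)$. By (4) and (5), for small $\delta$ the average ratio is at most

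$$1-\tfrac23\cdot1.998\,\alpha+\tfrac83\cdot32\,\alpha\delta\le1-\alpha .$$

(ii) For some $\nu\in\{1,2\}$, the number $\ell=b+\nu s$ satisfies $|\ell-1|\ge d/4>1/40$. Otherwise $s<d/2$ and $|b-1|<3d/4$, contradicting $d^2=(b-1)^2+s^2$. Note also that $\|\mathbf z\|\le\ell\le\sqrt5\|\mathbf z\|$.

By (6), at least $\kappa m$ indices satisfy $|q-1|<\delta$ and $|w-\ell|\le\delta\ell$. For each of them, factor

$$X=-\frac{|w|}\phi\,(\phi-q)\Big(|w|+q\frac{|w|}\phi-2q\frac{\operatorname{Re}w}{|w|}\Big).$$

- If $\ell>1$, both bracketed factors are at least $|w|-q-O(\delta)\ge1/40-O(\delta)$. Moreover, $\|\mathbf z^{(k)}\|^2\ge1/10>\omega^2$ by (17).
- If $\ell<1$, then $\operatorname{Re}w/|w|\ge1-2\delta$ shows that both factors are at most $|w|-q+O(\delta)\le-1/40+O(\delta)$. In particular $\phi<q$, so $\|\mathbf z^{(k)}\|\ge\|\mathbf z\|>\omega$ by (17).

The implied constants are absolute, so for small $\delta$ the product of the two factors is at least $1/2500$. Since $|w|\ge\omega/2$, we also have $|w|/\phi\ge\omega/(\omega+2\delta)\ge\sqrt\alpha/3$. Thus $\alpha X\le-\zeta$, and (2) completes the proof. □

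## C. REFERENCES

[1] S. Pinilla, J. Bacca, J.-Y. Tourneret, and H. Arguello, "A smoothing stochastic phase retrieval algorithm for solving random quadratic systems," in *Proc. IEEE Statistical Signal Processing Workshop*, 2018, doi:10.1109/SSP.2018.8450729.

[2] Y. S. Tan and R. Vershynin, "Phase retrieval via randomized Kaczmarz: Theoretical guarantees," arXiv:1706.09993.

[3] H. Jeong and C. S. Güntürk, "Convergence of the randomized Kaczmarz method for phase retrieval," arXiv:1706.10291.

[4] T. Zhang and F. Yu, "Phase retrieval of complex-valued objects via a randomized Kaczmarz method," arXiv:2005.03238.

[5] M. Huang and Y. Wang, "Linear convergence of randomized Kaczmarz method for solving complex-valued phaseless equations," arXiv:2109.11811.

[6] I. Waldspurger, "Phase retrieval with random Gaussian sensing vectors by alternating projections," arXiv:1609.03088.

[7] B. Gao, X. Sun, Y. Wang, and Z. Xu, "Perturbed amplitude flow for phase retrieval," arXiv:1904.10307.

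[8] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, vol. 14, no. 3, pp. 502–525, 1982.

[9] Y. Chen and E. J. Candès, "Solving random quadratic systems of equations is nearly as easy as solving linear systems," arXiv:1505.05114.

[10] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
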